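# Two Identities Show That Continuum Transformers Perform Operator Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishra, Patel, and Tewari showed that a continuum transformer with kernel attention carries out gradient descent in a reproducing kernel Hilbert space (RKHS) of operators. Their proof uses Lagrange multipliers, a generalized representer theorem, and three inductions over the layers. We prove the theorem for every operator-valued kernel from two one-line identities, using only the reproducing property and the Cauchy–Schwarz inequality. We also give short proofs of their two companion results. Convergence to the Bayes optimal predictor follows from an exact error formula that needs no inverse of the covariance. The stationarity theorem for pre-training follows from a sign symmetry, and a stronger form follows from reflections.

## 1 Introduction

A transformer can improve its predictions by reading examples in its prompt while its weights stay fixed. One explanation of this in-context learning is that the layers execute an optimization algorithm. Von Oswald et al. [1] exhibited weights under which linear attention performs gradient descent, and Cheng, Chen, and Sra [2] extended the construction to scalar kernels.

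In surrogate modeling for PDEs, each token is a function, and the corresponding architecture is the continuum transformer [3]. The main theorem of Mishra, Patel, and Tewari [4] identifies its forward pass with gradient descent in an operator RKHS. They regard the explicit computation of the descent step as the difficulty of the operator setting, and resolve it with a representer theorem.

No such theorem is needed, and the analysis of the forward pass can be shortened as well. Our contributions are:

- Proving the main theorem of [4] in full by attaching a token array to every operator and checking what one layer does to that array.
- Proving convergence to the Bayes optimal predictor without the contraction condition used in [4], which cannot hold in infinite dimensions.
- Proving the stationarity theorem of [4] under only one of its two assumptions, and a stronger statement under both, without gradient flows or random unitaries.

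Items 3.1–3.6 below are numbered as in [4].

## 2 Background

### 2.1 Operator-Valued Kernels

Let $\mathcal X$ be a real separable Hilbert space and $\mathcal L(\mathcal X)$ its bounded linear operators. The RKHS of a positive semidefinite kernel $\kappa:\mathcal X\times\mathcal X\to\mathcal L(\mathcal X)$ is a Hilbert space $\mathcal O$ of possibly nonlinear maps $O:\mathcal X\to\mathcal X$ [5]. By definition, it contains every map $\kappa(\cdot,f)u$, and

$$
\langle O,\kappa(\cdot,f)u\rangle_{\mathcal O}=\langle Of,u\rangle_{\mathcal X}
\qquad(O\in\mathcal O,\ f,u\in\mathcal X).\tag{1}
$$

Both orders of the arguments of $\kappa$ occur in [4]. Remark A.1 explains why the theorem requires the standard order (1).

### 2.2 Gradient Descent over Operators

Examples $(f_i,u_i)_{i=1}^n$ define the loss $L(O)=\sum_{i=1}^n\|u_i-Of_i\|^2$. The iteration studied in [4] is

$$
O_0=0,\qquad O_{\ell+1}=O_\ell-\eta_\ell D_\ell,\qquad
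D_\ell=\operatorname*{arg\,min}_{\|D\|_{\mathcal O}=1}\ \frac{d}{dt}L(O_\ell+tD)\Big|_{t=0}.\tag{2}
$$

We allow arbitrary real $\eta_\ell$, so either sign convention is covered. At a critical point of $L$, the formula selects no direction, and we set $D_\ell=0$. We also treat ordinary gradient descent, in which $D_\ell$ is the Hilbert space gradient of $L$ at $O_\ell$.

## 3 Theoretical Characterization

### 3.1 In-Context Learning Model

Given a query $f_{n+1}=f$, the prompt is

$$
Z_0=\begin{pmatrix}f_1&\cdots&f_n&f_{n+1}\\ u_1&\cdots&u_n&0\end{pmatrix}.
$$

We write the layers of [4] column by column. If $Z$ has columns $z_1,\dots,z_{n+1}$ and first row $X$, then

$$
[\mathcal T_\ell(Z)]_j=z_j+\sum_{i=1}^n\big[\widetilde H(\mathcal W_{q,\ell}X,\mathcal W_{k,\ell}X)\big]_{j,i}\,\mathcal W_{v,\ell}z_i .\tag{3}
$$

The query and key operators act entrywise on $X$. Each entry of $\widetilde H$ lies in $\mathcal L(\mathcal X)$ and acts on both components of a column. The sum stops at $n$ because the query is masked.

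Set $Z_{\ell+1}=\mathcal T_\ell(Z_\ell)$ for $\ell=0,\dots,m$. The prediction after $\ell$ layers is $p_\ell=-[Z_\ell]_{2,n+1}$. For random data $F=(f_j)_{j\le n+1}$ and $U=(u_j)_{j\le n+1}$, the in-context loss is $\mathbb E\|u_{n+1}-p_{m+1}\|^2$.

### 3.2 Each Layer Takes a Gradient Step

For any operator $O$, subtract its values from the second row of the prompt and call the result $Z(O)$. On this array, attention evaluates one element $G(O)$ of the RKHS at each input. The proof, given in Appendix A, consists of checking that

$$
\nabla L(O)=-2G(O),\qquad \mathcal T_\ell\big(Z(O)\big)=Z\big(O+r'_\ell G(O)\big).
$$

**Theorem 3.1.** *Let $\kappa$ be any operator-valued kernel, let $(f_i,u_i)_{i=1}^n$ be any examples, and let $O_\ell$ be the iterates (2) or those of ordinary gradient descent. There are scalars $r'_0,\dots,r'_m$, independent of the query, for which the transformer with*

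$$
[\widetilde H(A,B)]_{j,i}=\kappa(a_j,b_i),\qquad
\mathcal W_{q,\ell}=\mathcal W_{k,\ell}=I,\qquad
\mathcal W_{v,\ell}=\begin{pmatrix}0&0\\0&-r'_\ell I\end{pmatrix}
$$

*satisfies $[Z_\ell]_{2,n+1}=-O_\ell f$ for every query $f\in\mathcal X$ and every $0\le\ell\le m+1$.*

### 3.3 Depth Recovers the Best Linear Unbiased Predictor

In this subsection we condition on $F$ and write $Y=(u_1,\dots,u_n)$.

**Definition 3.2.** The outputs *have covariance $\kappa$* if they are centered, square integrable, and satisfy

$$
\mathbb E\big[\langle v,u_i\rangle\langle w,u_j\rangle\big]=\langle v,\kappa(f_i,f_j)w\rangle\qquad(v,w\in\mathcal X).
$$

They are *$\kappa$ Gaussian* if they are also jointly Gaussian, in which case square integrability is automatic. The *Best Linear Unbiased Predictor* (BLUP) is the orthogonal projection $p$ of $u_{n+1}$ onto the mean-square closure of $\{AY: A:\mathcal X^n\to\mathcal X\text{ bounded linear}\}$.

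Let $K=[\kappa(f_i,f_j)]_{i,j\le n}$ be the covariance of $Y$. The argument in [4] takes a constant step $\delta$ with $\|I-\delta K\|<1$ and sums a Neumann series for $K^{-1}$. However, $K$ has finite trace $\mathbb E\|Y\|^2$ and is therefore compact, so no such $\delta$ exists when $\dim\mathcal X=\infty$. Appendix B instead computes the error along each eigenvector of $K$.

**Proposition 3.3.** *Suppose the outputs have covariance $\kappa$. Run the transformer of Theorem 3.1 with steps satisfying*

$$
r'_\ell\ge0,\qquad \sum_\ell r'_\ell=\infty,\qquad \limsup_\ell r'_\ell\|K\|<2 .
$$

*Then $p_\ell\to p$ in mean square. If the outputs are $\kappa$ Gaussian, the convergence is also almost sure, and $p=\mathbb E[u_{n+1}\mid F,Y]$. In that case $p$ minimizes the in-context loss among all measurable predictors.*

Every constant step allowed in [4] qualifies. So does $r'_\ell=1/(\ell+1)$, which does not depend on the prompt.

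### 3.4 Symmetry Yields Stationarity of the Pre-Training Loss

Now let $\widetilde H$ be general and $\mathcal W_{v,\ell}=\operatorname{diag}(0,r_\ell I)$. Write $J(r,\mathcal W_q,\mathcal W_k)$ for the in-context loss. Fix a positive invertible $\Sigma\in\mathcal L(\mathcal X)$, and let $\mathcal S$ consist of the parameters

$$
\mathcal W_{q,\ell}=b_\ell\Sigma^{-1/2},\qquad \mathcal W_{k,\ell}=c_\ell\Sigma^{-1/2},\qquad b_\ell,c_\ell\in\mathbb R .
$$

Stationarity is measured by

$$
\Delta=\sum_{\ell=0}^m\Big[(\partial_{r_\ell}J)^2+\|\nabla_{\mathcal W_{q,\ell}}J\|_{\rm HS}^2+\|\nabla_{\mathcal W_{k,\ell}}J\|_{\rm HS}^2\Big].
$$

A gradient here is the Hilbert–Schmidt operator representing the derivatives in Hilbert–Schmidt directions. As the statement in [4] presupposes, $J$ is finite and these gradients exist on $\mathbb R^{m+1}\times\mathcal S$. That paper makes two assumptions.

**Assumption 3.4.** Put $\mathbb K(F)=\mathbb E[U\otimes U\mid F]$. For each unitary $M$, the operator $M_\Sigma=\Sigma^{1/2}M\Sigma^{-1/2}$ satisfies $M_\Sigma F\overset d=F$ and $\mathbb K(M_\Sigma F)=\mathbb K(F)$.

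**Assumption 3.5.** Each invertible $S\in\mathcal L(\mathcal X)$ satisfies $\widetilde H(S^*A,S^{-1}B)=\widetilde H(A,B)$ for all $A,B\in\mathcal X^{n+1}$.

Its conclusion needs only the second assumption, and only for $S=-I$.

**Theorem 3.6.** *Under Assumption 3.5, $\ \inf_{\mathbb R^{m+1}\times\mathcal S}\Delta=0$.*

The short proof in Appendix C.1 takes $b=c=0$. The statement permits this, but the intended parameters are those that achieve a small loss. Appendix C.2 treats them by showing that the gradient at any point of $\mathcal S$, after a change of coordinates, commutes with all reflections.

**Proposition 3.7.** *Let both assumptions hold, and suppose that the restriction $g(r,b,c)$ of $J$ to $\mathbb R^{m+1}\times\mathcal S$ is differentiable. Then $\Delta\le C|\nabla g|^2$ throughout this set, where $C$ depends only on $\Sigma$. In particular, each critical point of $g$ is stationary for $J$. Moreover, there is a sequence along which both $g\to\inf g$ and $\Delta\to0$.*

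## 4 Related Works

The closest proofs of Theorem 3.1 are that of [4] and its scalar predecessor [2, Proposition 1]. Both first compare each example token with a second run of the transformer in which that example is the query. They then use the comparison in an induction on the prediction. In [4], the comparison is itself an induction, and the descent direction is found through Lagrange multipliers, a representer theorem, and an optimization over coefficients. Our proof needs none of these auxiliary steps.

Both of our identities have precedents. Reading a weight update as a change of targets is the idea of [1, Proposition 1] for linear models, and $Z(O)$ carries it to an arbitrary RKHS. Obtaining the least-squares gradient from the reproducing property is standard; Tandon et al. [6] record the scalar formula in this setting. Our contribution is to show that these two observations prove the entire operator theorem.

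Gradient descent for least squares is the Landweber iteration, and Appendix B adapts its classical spectral analysis [7, Chapter 6] to random data. Finite-dimensional versions in transformers appear in [2, 6, 8]. Linear prediction in infinite dimensions, including the need to go beyond bounded predictors, is studied in [9, 10].

The proof of Theorem 3.6 in [4] follows [2, 11] in combining a restricted gradient flow with an average over rotations. We use instances of Palais's principle of symmetric criticality [12], proved directly. Ziyin [13] uses the same sign flip to show that gradients vanish at zero weights, and Cai and Cao [14] use rotations and sign flips to analyze transformer training. Our quadratic penalty is a familiar finite-dimensional substitute for Ekeland's principle [15].

## 5 Discussion

The correspondence between attention and operator gradient descent is algebraic, and the dimension of the tokens plays no part in it. Dimension does matter for the companion results. It rules out a Neumann series in Proposition 3.3, although the conclusion survives. It also makes Assumption 3.4 degenerate (Remark C.1), so Proposition 3.7 is informative only in finite dimensions. Neither stationarity result asserts global optimality or convergence of training.

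## Appendix A. Operator Gradient Descent Proof

*Proof of Theorem 3.1.* For $O\in\mathcal O$, define

$$
G(O)=\sum_{i=1}^n\kappa(\cdot,f_i)(u_i-Of_i)\in\mathcal O,\qquad
Z(O)=Z_0-\begin{pmatrix}0&\cdots&0\\ Of_1&\cdots&Of_{n+1}\end{pmatrix}.
$$

By the reproducing property (1),

$$
\frac d{dt}L(O+tD)\Big|_{t=0}=-2\sum_{i=1}^n\langle Df_i,\,u_i-Of_i\rangle=-2\langle D,G(O)\rangle_{\mathcal O}.\tag{4}
$$

By Cauchy–Schwarz, the direction in (2) is $G(O_\ell)/\|G(O_\ell)\|_{\mathcal O}$. Hence $O_{\ell+1}=O_\ell+r'_\ell G(O_\ell)$, where $r'_\ell=-\eta_\ell/\|G(O_\ell)\|_{\mathcal O}$, or $r'_\ell=0$ if $G(O_\ell)=0$. For ordinary gradient descent the same holds with $r'_\ell=2\eta_\ell$. None of these scalars involves the query.

Apply layer $\ell$ to $Z(O)$. By (3), it leaves the first row unchanged, and for each $j\le n+1$ it adds

$$
-r'_\ell\sum_{i=1}^n\kappa(f_j,f_i)(u_i-Of_i)=-r'_\ell\,G(O)f_j\tag{5}
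$$

to entry $(2,j)$. That is, $\mathcal T_\ell(Z(O))=Z(O+r'_\ell G(O))$. Starting from $Z_0=Z(O_0)$ and iterating gives $Z_\ell=Z(O_\ell)$, whose entry $(2,n+1)$ is $-O_\ell f$. ∎

**Remark A.1 (the conventions lose no generality).** The RKHS definition in [4] has $\kappa(f,\cdot)$ in place of $\kappa(\cdot,f)$, while the last step of the proof there uses the order in (1). The two agree when the values of $\kappa$ are self-adjoint. In general, the reversed order makes the statement false.

To see this, take $\mathcal X=\mathbb R^2$, $n=1$, and $u_1\ne0$. Let $\kappa(a,b)$ be rotation by $\theta(a)-\theta(b)$, where $\theta(f)-\theta(f_1)=\pi/4$. With the reversed order, a nonzero first step makes $O_1f$ a nonzero multiple of $\kappa(f_1,f)u_1$. The layer outputs a multiple of the orthogonal vector $\kappa(f,f_1)u_1$.

Stopping at critical points is also necessary: if every $u_i$ is zero, the transformer outputs zero for all step sizes.

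## Appendix B. Best Linear Unbiased Predictor Proof

The Gaussian case uses two standard facts about random vectors in separable Hilbert spaces (see [16]). Jointly Gaussian vectors with zero cross-covariance are independent. A series of independent centered vectors with summable second moments converges almost surely.

*Proof of Proposition 3.3.* If $K=0$, then $Y=0$ and $p_\ell=p=0$ almost surely. Otherwise, let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the positive trace-class operator $K$, with orthonormal eigenvectors $e_a$.

*Expanding the predictor.* The variables $\xi_a=\langle Y,e_a\rangle/\sqrt{\lambda_a}$ are orthonormal in $L^2$. The component of $Y$ in $\ker K$ has second moment zero, so $Y=\sum_a\sqrt{\lambda_a}\,\xi_ae_a$ almost surely and in mean square.

It follows that each $AY$ lies in the orthogonal sum of the spaces $\{\xi_av:v\in\mathcal X\}$. Conversely, each $\xi_av$ equals $AY$ for some $A$ of rank at most one. This orthogonal sum is therefore the space of predictors in Definition 3.2. Writing $\nu x=\sum_{i\le n}\kappa(f_{n+1},f_i)x_i$ and projecting, we obtain

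$$
p=\sum_a\xi_ah_a,\qquad h_a=\mathbb E[\xi_au_{n+1}]=\frac{\nu e_a}{\sqrt{\lambda_a}},\qquad \sum_a\|h_a\|^2\le\mathbb E\|u_{n+1}\|^2 .
$$

*Computing the error.* Let $Y_\ell$ consist of the first $n$ entries of the second row of $Z_\ell$. By (3),

$$
Y_{\ell+1}=(I-r'_\ell K)Y_\ell,\qquad p_{\ell+1}=p_\ell+r'_\ell\,\nu Y_\ell .
$$

Thus $Y_\ell=w_\ell(K)Y$, where $w_\ell(\lambda)=\prod_{k<\ell}(1-r'_k\lambda)$, and

$$
p_{\ell+1}-p_\ell=\sum_a r'_\ell\lambda_aw_\ell(\lambda_a)\,\xi_ah_a=\sum_a\big(w_\ell(\lambda_a)-w_{\ell+1}(\lambda_a)\big)\xi_ah_a .
$$

Telescoping from $p_0=0$ gives

$$
p-p_\ell=\sum_aw_\ell(\lambda_a)\,\xi_ah_a,\qquad
\mathbb E\|p-p_\ell\|^2=\sum_aw_\ell(\lambda_a)^2\|h_a\|^2.\tag{6}
$$

For some $\varepsilon>0$ and all large $k$, we have $r'_k\|K\|\le2-\varepsilon$. Then $(1-r'_k\lambda)^2\le1-\varepsilon r'_k\lambda\le e^{-\varepsilon r'_k\lambda}$ on $[0,\|K\|]$. So the $w_\ell$ are uniformly bounded on this interval and tend to zero at each of its positive points. Dominated convergence in (6) proves convergence in mean square.

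*The Gaussian case.* The pair $(Y,u_{n+1}-p)$ is Gaussian, being a mean-square limit of bounded linear images of $U$. Its two components are uncorrelated by the definition of $p$, hence independent. Since $p$ is a function of $Y$ and $u_{n+1}-p$ is centered, $p$ is the conditional mean.

Almost sure convergence is immediate from (6) if $K$ has finite rank. Otherwise, the $\xi_a$ are independent, so the tails $t_N=\sum_{a\ge N}\xi_ah_a$ converge and tend to zero almost surely. Take $N$ with $\lambda_N\sup_kr'_k\le1$. For $a\ge N$, the numbers $\omega_a=w_\ell(\lambda_a)$ are nondecreasing and lie in $[0,1]$. Summation by parts gives

$$
\Big\|\sum_{a\ge N}\omega_a\xi_ah_a\Big\|=\Big\|\omega_Nt_N+\sum_{a>N}(\omega_a-\omega_{a-1})t_a\Big\|\le\sup_{a\ge N}\|t_a\|
$$

for every $\ell$. The finitely many terms with $a<N$ tend to zero as $\ell\to\infty$. Letting $N\to\infty$ completes the proof. ∎

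## Appendix C. Stationarity Proofs

Both proofs use the following observation. Let $g\ge0$ be differentiable on $\mathbb R^N$, and let $x_\varepsilon$ minimize the continuous coercive function $g(x)+\varepsilon|x|^2$. Then $\nabla g(x_\varepsilon)=-2\varepsilon x_\varepsilon$ and $\varepsilon|x_\varepsilon|^2\le g(0)$. Consequently,

$$
|\nabla g(x_\varepsilon)|^2\le4\varepsilon g(0),\qquad g(x_\varepsilon)\le g(x)+\varepsilon|x|^2\ \text{ for all }x.\tag{7}
$$

### C.1 The Sign Symmetry

*Proof of Theorem 3.6.* Assumption 3.5 with $S=-I$ gives $J(r,-\mathcal W_q,-\mathcal W_k)=J(r,\mathcal W_q,\mathcal W_k)$. All query and key gradients therefore vanish at $(r,0,0)\in\mathbb R^{m+1}\times\mathcal S$. At these points, $\Delta=|\nabla g_0(r)|^2$, where $g_0(r)=J(r,0,0)\ge0$.

By (3), the prediction error is affine in each $r_\ell$ separately. Its coefficients are linear combinations of its values at $r\in\{0,1\}^{m+1}$, so they are square integrable. Hence $g_0$ is a polynomial. Apply (7) to $g_0$ and let $\varepsilon\to0$. ∎

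### C.2 The Reflection Symmetries

*Proof of Proposition 3.7.* The first row of every $Z_\ell$ is $F$. By (3), the prediction error is $AU$, where the bounded operator $A$ is determined by $r$ and the arrays $\widetilde H(\mathcal W_{q,\ell}F,\mathcal W_{k,\ell}F)$. Thus $J=\mathbb E\operatorname{Tr}(A\,\mathbb K(F)A^*)$.

Fix a unitary $M$ and replace every query and key operator $\mathcal W$ by $M^*\mathcal WM_\Sigma$. This leaves $J$ unchanged. Indeed, Assumption 3.5 removes the factor $M^*$, and Assumption 3.4 gives $(M_\Sigma F,\mathbb K(F))\overset d=(F,\mathbb K(F))$. The substitution sends $D\Sigma^{-1/2}$ to $M^*DM\Sigma^{-1/2}$, so it fixes every point of $\mathcal S$.

At such a point, put $B=(\nabla_{\mathcal W_{q,\ell}}J)\Sigma^{-1/2}$. For Hilbert–Schmidt $D$, the derivative of $J$ in the direction $D\Sigma^{-1/2}$ is $\langle B,D\rangle_{\rm HS}$. Invariance gives $\langle B,D\rangle_{\rm HS}=\langle B,M^*DM\rangle_{\rm HS}$, so $B$ commutes with $M$. Taking $M$ to be the reflection in $v^\perp$ shows that each $v\ne0$ is an eigenvector of $B$. Hence $B=\gamma I$.

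If $\dim\mathcal X=\infty$, then $\gamma=0$ because $B$ is Hilbert–Schmidt. If $\dim\mathcal X=d<\infty$, then $\partial_{b_\ell}g=\langle B,I\rangle_{\rm HS}=\gamma d$, and

$$
\|\nabla_{\mathcal W_{q,\ell}}J\|_{\rm HS}^2=\gamma^2\operatorname{Tr}\Sigma=\frac{\operatorname{Tr}\Sigma}{d^2}\,(\partial_{b_\ell}g)^2 .
$$

The same argument applies to the keys, and $\partial_{r_\ell}J=\partial_{r_\ell}g$. So $\Delta\le C|\nabla g|^2$, with $C=1$ in infinite dimensions and $C=\max(1,\operatorname{Tr}\Sigma/d^2)$ otherwise. Applying (7) to $g$ gives the required sequence. ∎

**Remark C.1.** When $\dim\mathcal X=\infty$, Assumption 3.4 forces $F=0$ almost surely. The law of $\Sigma^{-1/2}f_i$ is invariant under unitaries, so its coordinates in an orthonormal basis are identically distributed. They also tend to zero almost surely, so each vanishes almost surely. Our proof of Theorem 3.6 does not use this assumption and therefore applies to nonzero infinite-dimensional inputs.
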